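# Metric Entropy and the Limits of Calibration under Non-Probability Survey Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform calibration corrects the selection bias of a non-probability sample without modelling the selection mechanism, but its theory requires an entropy condition on the class of regression functions. We show that no other method can avoid this condition. Fix the covariate distribution up to bounded factors, and take any class, convex or not, whose $L_1$ and $L_2$ entropies have order $\varepsilon^{-p}$. With $n_A$ respondents and a reference sample of size $n_B$, every estimator has worst-case error at least of order $(n_An_B)^{-1/(p+2)}$. For samples of comparable size $n$, root-$n$ estimation is possible when $p<2$ and impossible when $p>2$. For bounded classes with $p>2$, the smallest bias allowance compatible with sub-Gaussian root-$n$ fluctuations has exact order $n^{-1/p}$, and one set of bounded calibration weights attains it. We also determine how large the non-probability sample must be when the class is a rough Hilbert ball. The lower bounds come from a Fano-type argument in which entropy is compared with the product of the information in the two samples.

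*Keywords:* Data integration; Design effect; Donsker condition; Fano's inequality; Minimax lower bound.

## 1 Introduction

Volunteer panels and administrative files supply responses cheaply, but the way their members were selected is unknown. A common remedy is to pair such a source with a reference probability sample that records only auxiliary variables. Parametric propensity models (Chen et al., 2020) and calibration to finitely many totals (Deville and Särndal, 1992) then remove the selection bias if a working model is correct.

Wang, Mao and Kim (2022), building on Wong and Chan (2018), replace the working model by calibration over an infinite-dimensional class of functions. Their weights do not involve the responses, so one set serves all survey questions. They obtain a root-$n_B$ rate when the entropy of the class is at most of order $\varepsilon^{-p}$ with $p<2$. Related complexity conditions appear throughout the theory of balancing weights (Hirshberg et al., 2019; Kallus, 2020; Hirshberg and Wager, 2021); see Gu et al. (2026) for balancing with black-box learners. Cross-fitting removes such conditions when the propensity score can be estimated well (Chernozhukov et al., 2018). When nothing is known about selection, two questions remain. Is the entropy condition needed at all? If it fails, can an estimator designed for one response do better than multipurpose weights?

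Existing lower bounds answer these questions only for special classes. Robins and Ritov (1997) treat unrestricted regression functions, Robins et al. (2009) treat Hölder balls, and Zeng et al. (2024) treat discrete covariates. These arguments, like the structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), perturb the model on the cells of a partition. A general class need not contain any function supported on a small set. The optimality theory of Donoho (1994) covers all convex classes, but it conditions on the covariates. The least favourable function may then depend on the realized sample, so it gives no lower bound under repeated sampling. Entropy determines the rate for estimating the whole regression function (Yang and Barron, 1999), but a population mean can be estimated much faster.

In this paper, we prove lower bounds for the population mean that use only the distances between members of the class. They hold at every covariate distribution and need no convexity, smoothness or partition structure. To our knowledge, they are the first bounds of this generality for the problem. We match them by calibrating on a finite approximation of the class. Table 1 summarizes the conclusions.

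**Table 1.** Orders of magnitude for a bounded class with entropy exponent $p>2$ and $n_A\asymp n_B=n$.

| Criterion | Competitors | Lower bound | Calibration |
|---|---|---|---|
| Mean absolute error | All estimators | $n^{-2/(p+2)}$ | $n^{-1/p}$ |
| Bias allowance, with sub-Gaussian root-$n$ fluctuations | All estimators | $n^{-1/p}$ | $n^{-1/p}$ |
| Mean absolute error | Weights with bounded design effect | $n^{-1/p}$ | $n^{-1/p}$ |

Our proofs differ from earlier ones in that the least favourable prior is never written down. We start with the uniform prior on a packing set and condition on artificial reference samples until the two real samples are nearly independent. Removing dependence by conditioning is the "pinning" idea of Montanari (2008) and Raghavendra and Tan (2012). The new step is to combine it with Fano's inequality to bound the risk for a functional. A relation of similar shape, between testing and estimation over orthosymmetric convex sets in the Gaussian sequence model, is due to Jia and Polyanskiy (2025). Our upper bounds use standard tools.

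Section 2 describes the model, and Section 3 defines the weights. Section 4 contains the main results, which are applied to particular classes in Section 5. Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Motivation

### 2.1 Basic setup

Let $\mu$ be a known probability measure on an arbitrary covariate space. Write $\|\cdot\|_r$ for the $L_r(\mu)$ norm and $\langle f,h\rangle=\int fh\,d\mu$. In the population, the covariate has density $q$ with respect to $\mu$, and the regression function is $m$. The target is
$$\theta=\langle m,q\rangle .$$

If a unit with covariate $x$ volunteers with probability $\pi_A(x)$, then the covariates of the volunteers have density $g\propto\pi_Aq$. The non-probability sample $A$ and the reference sample $B$ are
$$A=\{(x_i,y_i):i\le n_A\},\qquad x_i\sim g,\quad y_i=m(x_i)+\sigma e_i,$$
$$B=\{z_i:i\le n_B\},\qquad z_i\sim q .$$
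Throughout, $n_A\ge n_B\ge2$.

### 2.2 Uniform calibration

A *weighting estimator* has the form $\hat\theta=n_A^{-1}\sum_iw_iy_i$, where the weights depend only on the covariates of the two samples. Put
$$\langle w,f\rangle_A=n_A^{-1}\sum_iw_if(x_i),\qquad \|w\|_A^2=n_A^{-1}\sum_iw_i^2,\qquad \hat Qf=n_B^{-1}\sum_if(z_i).$$
Uniform calibration chooses $w$ to make $|\langle w,f\rangle_A-\hat Qf|$ small for all $f$ in a class. We call $\sup_{g,q}E\|w\|_A^2$ the *design effect*. It bounds the factor by which weighting inflates the variance due to the errors.

### 2.3 Assumptions

**A1.** All $x_i$, $e_i$ and $z_i$ are independent, $e_i\sim N(0,1)$,  and $\sigma>0$.

**A2.** The densities $g$ and $q$ are unknown members of the set $\mathcal D$ of probability densities with values in $[\kappa^{-1},\kappa]$, where $\kappa>1$.

**A3.** The function $m$ belongs to a known class $\mathcal F$ with $\sup_{f\in\mathcal F}\|f\|_2\le1$.

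Let $H_r(\varepsilon)$ be the logarithm of the smallest number of $L_r(\mu)$ balls of radius $\varepsilon$ that cover $\mathcal F$.

**A4.** For some $p,c_H,C_H>0$, we have $H_2(\varepsilon)\le C_H\varepsilon^{-p}$ for all $\varepsilon\le1$, and $H_1(\varepsilon)\ge c_H\varepsilon^{-p}$ for all small $\varepsilon$.

Assumption A1 idealizes the reference design as independent sampling from a large population. Assumption A2 requires overlap but no regularity of selection. Assumption A4 is used only to convert the non-asymptotic bounds below into rates.

We call $\mathcal F$ *bounded* if $|f|\le1$ for all its members. We put $b=(1-\kappa^{-1})/2$. The letters $c,C$ denote positive constants that do not depend on the sample sizes.

## 3 Proposed method

A class with $p>2$ may contain functions with spikes at the sampled points, so calibrating all of $\mathcal F$ can fail. We calibrate a finite class of approximations instead, using the adaptive truncation of Ossiander (1987).

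Let $J=\lceil p^{-1}\log_2n_B\rceil$. For $1\le j\le J$, fix a minimal $L_2(\mu)$ cover of $\mathcal F$ of radius $2^{-j}$. If $\mathcal F$ is bounded, take its centres to be bounded by one. For $f\in\mathcal F$, let $f_j$ be a nearest centre, and put $f_0=0$ and $h_j=f_j-f_{j-1}$. Define
$$\delta_j=2^{-j}(2^{jp}/n_B)^{1/2},\qquad M_j=4^{-j}/\delta_j,$$
$$\tilde f=\sum_{j=1}^Jh_j\,1\{|h_l|\le M_l\text{ for all }l\le j\}.\tag{3.1}$$
There are only finitely many functions $\tilde f$. The estimator is $\hat\theta_{cal}=n_A^{-1}\sum_i\hat w_iy_i$, where $\hat w$ is the minimizer of least norm of
$$\Delta(w)=\max_{f\in\mathcal F}|\langle w,\tilde f\rangle_A-\hat Q\tilde f|\quad\text{subject to }0\le w_i\le\kappa^2.\tag{3.2}$$

For Hilbert balls we also consider weights that may be large. Let $\{\phi_j\}$ be orthonormal in $L_2(\mu)$, and let
$$\mathcal E=\Big\{\sum_jc_j\phi_j:\sum_jj^{2/p}c_j^2\le1\Big\}.\tag{3.3}$$
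For an integer $k$, put $\Phi=(j^{-1/p}\phi_j)_{j\le k}$. Let $\hat\theta_k$ use the weights that minimize
$$|\langle w,\Phi\rangle_A-\hat Q\Phi|^2+k^{-2/p}\|w\|_A^2 .\tag{3.4}$$
This is ordinary kernel calibration with a truncated kernel.

## 4 Asymptotic theory

Write $I(\cdot\,;\cdot)$ for mutual information. Let $u$ be uniform on a finite set, and let the law of $A$ depend on $u$. By *side information* we mean any random element $G$ that is conditionally independent of $A$ given $u$.

**Lemma 1.** *Suppose that a rule specifies, for each side information $G$, a law for $B$ given $(u,G)$. Draw $B$ from this law independently of $A$. Assume that $I(u;A)\le a_A$, and that $I(u;B\mid G)\le a_B$ for every $G$. Then for every $\tau>0$ there is side information $G$ with*
$$I(A;B\mid G)\le\tau,\qquad I(u;G)\le a_Aa_B/\tau .$$

If the entropy of $u$ is much larger than $a_Aa_B/\tau$, then $G$ does not identify $u$. Given $G$, however, the data cannot tell whether the two samples came from the same $u$ or from independent copies. These two situations have different population means.

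Call a finite set $U\subset\mathcal F$ an *$(\varepsilon,L)$-family* if all distinct $u,u'\in U$ satisfy
$$\|u-u'\|_1\ge\varepsilon,\qquad \|u-u'\|_2\le L\varepsilon,\qquad |\langle u-u',1\rangle|\le\varepsilon/8 .$$
Under Assumption A4, there is a fixed $L$ such that families with $\log|U|\ge c\varepsilon^{-p}$ exist for all small $\varepsilon$; see Lemma S1.

**Theorem 1.** *Suppose that Assumptions A1–A3 hold and that $\mathcal F$ contains an $(\varepsilon,L)$-family $U$ with*
$$\log|U|\ge2048L^4\,n_An_B\varepsilon^2/\sigma^2+\log4 .$$
*Then every estimator satisfies*
$$\sup_{m\in\mathcal F,\;q\in\mathcal D}E|\hat\theta-\theta|\ge b\varepsilon/32-(\kappa/n_B)^{1/2},$$
*even if it is known that $g=1$.*

The next theorem separates bias from random fluctuation. Call an estimator *$(r,s)$-accurate* if, for all $(m,g,q)$ in the model,
$$E\exp\{t(\hat\theta-\theta)\}\le\exp(|t|r+s^2t^2/2)\qquad(t\in\mathbb R).\tag{4.1}$$
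In that case $\hat\theta\pm[r+s\{2\log(2/\alpha)\}^{1/2}]$ is a confidence interval of level $1-\alpha$ for every $\alpha$. We call $r$ the *bias allowance*. No restriction is placed on the form of the estimator.

**Theorem 2.** *Suppose that Assumptions A1–A3 hold, that $s>0$, and that $\mathcal F$ contains an $(\varepsilon,L)$-family $U$ with*
$$\log|U|\ge\frac{2048L^2\,n_An_Bs^2}{\sigma^2}+\frac{4096L^4\,n_A\varepsilon^2}{b^2\sigma^2}+\log4 .$$
*Then every $(r,s)$-accurate estimator has $r\ge b\varepsilon/32$.*

Under Assumption A4, Theorem 2 gives, for large $n_A$,
$$r\ge c\min\{(n_An_Bs^2)^{-1/p},\;n_A^{-1/(p+2)}\}.$$
The second term is the classical rate for estimating $m$ itself. A smaller bias allowance must be paid for by fluctuations, at a price set by entropy alone. Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds in other nonparametric models by different means.

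Weighting estimators obey a similar bound that uses only second moments.

**Theorem 3.** *Suppose that Assumptions A1–A3 hold, that $D>0$, and that $\mathcal F$ contains an $(\varepsilon,L)$-family $U$ with*
$$\log|U|\ge512L^2Dn_B+\log4 .$$
*Then every weighting estimator with design effect at most $D$ has worst-case absolute bias at least $b\varepsilon/32$, however large $n_A$ is.*

For the upper bound, define
$$\psi(n)=\begin{cases}n^{-1/2},&p<2,\\ n^{-1/2}\log n,&p=2,\\ n^{-1/p},&p>2.\end{cases}$$

**Theorem 4.** *Suppose that Assumptions A1–A4 hold. Then $\sup E|\hat\theta_{cal}-\theta|\le C\psi(n_B)$. If $\mathcal F$ is bounded, then $\hat\theta_{cal}$ is $(C\psi(n_B),Cn_B^{-1/2})$-accurate.*

Let $R^\star$ be the minimax mean absolute error over all estimators. Theorems 1–4 combine to give our main conclusion.

**Corollary 1.** *Suppose that Assumptions A1–A4 hold and that $n_B$ is large.*

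*(i) We have*
$$c\{(n_An_B)^{-1/(p+2)}+n_B^{-1/2}\}\le R^\star\le C\psi(n_B).$$
*Hence, if $n_A\asymp n_B=n$, the root-$n$ rate is attained when $p<2$ and is missed by a power of $n$ when $p>2$.*

*(ii) Let $\mathcal F$ be bounded, $p>2$ and $n_A\asymp n_B=n$. For every sufficiently large constant $K$, the infimum of those $r$ for which an $(r,Kn^{-1/2})$-accurate estimator exists has order $n^{-1/p}$.*

*(iii) Let $p>2$ and fix $D\ge\kappa^4$. Among weighting estimators with design effect at most $D$, the minimax mean absolute error has order $n_B^{-1/p}$, uniformly in $n_A\ge n_B$.*

*The estimator $\hat\theta_{cal}$ attains the orders in (ii) and (iii).*

By (i), cross-fitting and higher-order corrections cannot move the threshold $p=2$ for any class satisfying Assumption A4. By (ii), one set of nonnegative weights has the optimal order of bias allowance for every response whose regression function lies in $\mathcal F$. By (iii), bounded weights, such as those of Wang, Mao and Kim (2022), cannot turn a larger non-probability sample into a faster rate.

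Those authors also assume that the density ratio lies in the same function space as $m$. Lemma 1 applies to restricted selection mechanisms as well.

**Theorem 5.** *Suppose that Assumptions A1–A3 hold. Let $(f_u,q_u)\in\mathcal F\times\mathcal D$ be indexed by a finite set $U$, and suppose that, for all $u\ne u'$,*
$$\|f_u-f_{u'}\|_2\le\varepsilon,\qquad\|q_u-q_{u'}\|_2\le\eta,\qquad\langle f_u-f_{u'},q_u-q_{u'}\rangle\ge\varepsilon\eta/L .$$
*If $\log|U|\ge128\kappa L^2n_An_B\varepsilon^2\eta^2/\sigma^2+\log4$, then every estimator satisfies*
$$\max_{u,u'}E_{m=f_u,\;g=1,\;q=q_{u'}}|\hat\theta-\theta|\ge\frac{\varepsilon\eta}{16L}-\frac{\kappa(3+\sigma)}{n_B^{1/2}} .$$

**Corollary 2.** *Suppose that Assumptions A1–A3 hold, that $\mathcal F$ is bounded, and that $H_2(\varepsilon)\asymp\varepsilon^{-p}$. Suppose it is known that $g=1$ and $q=1+b(f-\langle f,1\rangle)$ for some $f\in\mathcal F$. If $p>4$ and $n_A\asymp n_B=n$, then the minimax mean absolute error is at least $cn^{-4/(p+4)}$ for large $n$.*

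For Hölder smoothness $l$ in dimension $d$, we have $p=d/l$. Corollary 2 then gives the rate $n^{-4l/(4l+d)}$ found by Robins et al. (2009). That lower bound is therefore a consequence of entropy alone.

**Remark 1.** The bound in Theorem 1 cannot be improved when $g$ is known. Suppose that $\mathcal F$ is bounded and satisfies Assumption A4. Suppose also that, for each $k$, it lies within $L_2$ distance $Ck^{-1/p}$ of a $k$-dimensional subspace. A second-order estimator of the kind introduced by Robins et al. (2008) then attains the lower bound in Corollary 1(i); see Section S8.

## 5 Application

Hölder balls on $[0,1]^d$ satisfy Assumption A4 with $p=d/l$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967). Bounded convex functions satisfy it with $p=d/2$ (Guntuboyina and Sen, 2013). For samples of comparable size, convexity of the regression function therefore permits root-$n$ estimation when $d\le3$ and does not permit it when $d\ge5$.

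We next consider the ellipsoid (3.3) for a general basis. Such a class can have no localized members. For example, if the $\phi_j$ are independent random signs, every nonzero member is nonzero on a set of measure at least one half.

**Theorem 6.** *Suppose that Assumptions A1–A3 hold with $\mathcal F=\mathcal E$, $p>2$ and $\inf_j\|\phi_j\|_1>0$. Then Assumption A4 holds. For $1\le k\le n_A$, the estimator $\hat\theta_k$ has*

- *design effect at most $C(1+k/n_B)$,*
- *absolute bias at most $Ck^{-1/p}$, and*
- *mean absolute error at most $C(k^{-1/p}+n_B^{-1/2})$.*

*Consequently, as $n_B\to\infty$,*
$$R^\star=O(n_B^{-1/2})\quad\text{if and only if}\quad n_B^{p/2}=O(n_A).$$

The last display says how many volunteers are needed to match the rate that would be obtained by measuring the response in the reference sample. Necessity holds for all estimators, and multipurpose weights give sufficiency. Taking $k\asymp Dn_B$ also shows that the bias $(Dn_B)^{-1/p}$ implied by Theorem 3 is attained with design effect of order $D$, for $1\le D\le n_A/n_B$.

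## 6 Concluding remarks

Metric entropy locates the root-$n$ threshold for data integration under unknown selection. Beyond that threshold, it determines the smallest bias allowance of an estimator with sub-Gaussian root-$n$ fluctuations, and calibration attains it.

Several questions are not settled here.

- For mean absolute error alone, with $p>2$, unknown $g$ and $n_A\asymp n_B$, we show only that the minimax exponent lies between $1/p$ and $2/(p+2)$.
- At $p=2$, a logarithmic gap remains.
- The rates need not match when the $L_1$ and $L_2$ entropies have different orders.
- The program (3.2) may have exponentially many constraints, although (3.4) is a ridge problem.
- Complex designs for the reference sample are not treated.

---

# Supplementary Material

## S1 Preliminaries

We use four standard facts; see Boucheron et al. (2013). Here KL denotes Kullback–Leibler divergence.

- **(F1)** For any fixed law $P_0$, we have $I(u;X\mid G)\le E\,\mathrm{KL}(P_{X\mid u,G}\,\|\,P_0)$.
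- **(F2)** (Fano.) If $u$ is uniform on $U$ and $\log|U|\ge2I(u;G)+\log4$, then any guess of $u$ based on $G$, possibly randomized, is wrong with probability at least $1/2$.
- **(F3)** (Pinsker.) If $|W|\le M$, then $|E_PW-E_{P_0}W|\le M\{2\,\mathrm{KL}(P\|P_0)\}^{1/2}$.
- **(F4)** For $t>0$, we have $tE_PW\le\log E_{P_0}e^{tW}+\mathrm{KL}(P\|P_0)$.

**Lemma S1.** *Under Assumption A4, there are $L$ and $c>0$ such that, for all small $\varepsilon$, the class $\mathcal F$ contains an $(\varepsilon,L)$-family with $\log|U|\ge c\varepsilon^{-p}$.*

*Proof.* A maximal $\varepsilon$-separated subset of $\mathcal F$ in $L_1$ is a cover, so it has at least $\exp(c_H\varepsilon^{-p})$ elements. Choose $L$ with $C_H(L/2)^{-p}\le c_H/2$. Some $L_2$ ball of radius $L\varepsilon/2$ contains at least $\exp(c_H\varepsilon^{-p}/2)$ of these elements. Their integrals lie in an interval of length $L\varepsilon$. Divide it into $\lceil8L\rceil$ equal pieces and keep the most populous one. ∎

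In Sections S2–S4, we take $g=1$ and let $u$ be uniform on an $(\varepsilon,L)$-family $U$. For side information $G$, define
$$\bar u=E(u\mid G),\qquad v=u-\bar u,\qquad q_{u,G}=1+b\{\operatorname{sgn}v-\langle\operatorname{sgn}v,1\rangle\}.$$
Then $q_{u,G}\in\mathcal D$, $\|q_{u,G}-1\|_2\le b$ and $\|q_{u,G}\|_2\le2$.

Generate $A$ with $m=u$, and generate $B$ with $q=q_{u,G}$. Fix $u_0\in U$. Apply (F1) with the laws corresponding to $m=u_0$ and to $q=1$, bounding KL by the chi-squared divergence in the second case. This gives, for every $G$,
$$I(u;A\mid G)\le a_A:=\frac{n_AL^2\varepsilon^2}{2\sigma^2},\qquad I(u;B\mid G)\le a_B:=n_Bb^2.\tag{S1.1}$$

**Lemma S2.** *If $\log|U|\ge2I(u;G)+\log4$, then $E\langle u-\bar u,q_{u,G}\rangle\ge b\varepsilon/8$.*

*Proof.* Guess $u$ by a member of $U$ nearest to $\bar u$ in $L_1$. Whenever this guess is wrong, $\|v\|_1\ge\varepsilon/2$. Hence $E\|v\|_1\ge\varepsilon/4$ by (F2).

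Since $\bar u$ is an average of members of $U$, we have $|\langle v,1\rangle|\le\varepsilon/8$. Also $E\langle v,1\rangle=0$. Therefore
$$E\langle v,q_{u,G}\rangle=bE\{\|v\|_1-\langle v,1\rangle\langle\operatorname{sgn}v,1\rangle\}\ge b(\varepsilon/4-\varepsilon/8).\qquad∎$$

## S2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Start with a constant $G$. As long as $I(A;B\mid G)>\tau$, replace $G$ by $(G,B)$, which is again side information. By the chain rule, each replacement increases $I(A;G)$ by more than $\tau$ and increases $I(u;G)$ by at most $a_B$. By data processing, $I(A;G)\le I(A;u)\le a_A$ throughout. So the procedure stops after at most $a_A/\tau$ replacements. ∎

*Proof of Theorem 1.* Apply Lemma 1 with (S1.1) and $\tau=b^2/(2048L^2)$. The resulting $G$ satisfies
$$I(u;G)\le1024L^4n_An_B\varepsilon^2/\sigma^2,$$
so Lemma S2 applies.

Let $u'$ be a conditionally independent copy of $u$ given $G$. Consider two experiments, both with $q=q_{u,G}$. In experiment 1 we take $m=u$, and in experiment 0 we take $m=u'$. In each, given $(u,u',G)$, the data follow the model of Section 2.

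In experiment 0, the samples $A$ and $B$ are independent given $G$, and each has the same conditional law as in experiment 1. The KL divergence between the two laws of $(G,A,B)$ is therefore $I(A;B\mid G)\le\tau$.

Let $R$ be the worst-case error of $\hat\theta$. Put $\varphi=\langle m-u_0,q\rangle$, so that $|\varphi|\le2L\varepsilon$. Let $\hat\varphi$ be $\hat\theta-\hat Qu_0$ truncated to $[-2L\varepsilon,2L\varepsilon]$. In both experiments,
$$E|\hat\varphi-\varphi|\le R+(\kappa/n_B)^{1/2}.$$
By Lemma S2,
$$E_1\varphi-E_0\varphi=E\langle u-\bar u,q_{u,G}\rangle\ge b\varepsilon/8 .$$
By (F3),
$$|E_1\hat\varphi-E_0\hat\varphi|\le2L\varepsilon(2\tau)^{1/2}=b\varepsilon/16 .$$
It follows that $2\{R+(\kappa/n_B)^{1/2}\}\ge b\varepsilon/16$. ∎

## S3 Proof of Theorem 2

Put $\rho=b\varepsilon/64$ and $\tau=b^2\varepsilon^2/(2048s^2)$. Starting with a constant $G$, apply the following rules until neither applies.

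1. If $I(A;B\mid G)>\tau$, replace $G$ by $(G,B)$.
2. If $E\|E(u\mid G,A)-E(u\mid G)\|_2^2>\rho^2$, replace $G$ by $(G,A')$, where $A'$ is a fresh copy of $A$ given $u$.

Both $I(A;G)$ and $E\|E(u\mid G)-Eu\|_2^2$ are nondecreasing under either rule. The first is at most $a_A$, and rule 1 increases it by more than $\tau$. The second is at most $L^2\varepsilon^2$, and rule 2 increases it by more than $\rho^2$, by orthogonality of martingale increments. The procedure therefore stops. By (S1.1), the final $G$ satisfies
$$I(u;G)\le\frac{a_Aa_B}{\tau}+\frac{L^2\varepsilon^2a_A}{\rho^2}=\frac{1024L^2n_An_Bs^2}{\sigma^2}+\frac{2048L^4n_A\varepsilon^2}{b^2\sigma^2}.$$
Hence Lemma S2 applies.

Given $(G,A,B)$, draw $u_A$ from the posterior of $u$ given $(G,A)$. Independently, draw $u_B$ from the posterior of $u$ given $(G,B)$. Let $P$ be the law of $(G,A,B,u_A,u_B)$.

Define $P_0$ by making $A$ and $B$ conditionally independent given $G$, with the same conditional marginals, and then drawing $u_A$ and $u_B$ by the same kernels. Then
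$$\mathrm{KL}(P\|P_0)=I(A;B\mid G)\le\tau .$$
Under $P_0$ and given $G$, the pairs $(u_A,A)$ and $(u_B,B)$ are independent. They have the laws of $(u,A)$ and $(u,B)$, respectively. So, given $(G,u_A,u_B)$, the data follow the model with $m=u_A$ and $q=q_{u_B,G}$.

Let $W=\hat\theta-\langle u_A,q_{u_B,G}\rangle$. By (4.1), $\log E_{P_0}e^{tW}\le tr+s^2t^2/2$ for $t>0$. Optimizing (F4) over $t$ gives
$$E_PW\le r+s(2\tau)^{1/2}=r+b\varepsilon/32.\tag{S3.1}$$

We now bound $E_PW$ from below. Letting $t\uparrow0$ in (4.1) gives
$$E_P\hat\theta\ge E\langle u,q_{u,G}\rangle-r .$$
Given $(G,A,B,u_B)$, the mean of $u_A$ is $E(u\mid G,A)$. Moreover, $(G,u_B)$ has the law of $(G,u)$. Since rule 2 does not apply,
$$E_P\langle u_A,q_{u_B,G}\rangle=E\langle\bar u,q_{u,G}\rangle+E\langle E(u\mid G,A)-\bar u,\;q_{u_B,G}\rangle\le E\langle\bar u,q_{u,G}\rangle+2\rho .$$
Lemma S2 now yields $E_PW\ge b\varepsilon/8-r-b\varepsilon/32$. Together with (S3.1), this gives $2r\ge b\varepsilon/16$. ∎

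## S4 Proof of Theorem 3

Let $G_0$ be constant. Put $G_{j+1}=(G_j,B_{j+1})$, where $B_{j+1}$ is a reference sample drawn from $q_{u,G_j}$. Write $\bar u_j=E(u\mid G_j)$ and $T=\lceil256L^2D/b^2\rceil$.

By orthogonality of martingale increments, some $j<T$ satisfies
$$E\|\bar u_{j+1}-\bar u_j\|_2^2\le L^2\varepsilon^2/T .$$
For this $j$, we have $I(u;G_j)\le(T-1)a_B\le256L^2Dn_B$, so Lemma S2 applies to $G_j$.

The bias $\beta(f,q)=E\langle w,f\rangle_A-\langle f,q\rangle$ is linear in $f$. Let $\beta^\star$ be its largest absolute value on $\mathcal F\times\mathcal D$. Since $\bar u_j$ is an average of members of $\mathcal F$,
$$|\beta(u-\bar u_j,q_{u,G_j})|\le2\beta^\star .$$

Draw the $x_i$ from $\mu$, independently of $(u,G_{j+1})$, and compute the weights from them and $B_{j+1}$. Conditioning on the $x_i$ and $G_{j+1}$, and then using Cauchy–Schwarz,
$$E\langle w,u-\bar u_j\rangle_A=E\langle w,\bar u_{j+1}-\bar u_j\rangle_A\le L\varepsilon(D/T)^{1/2}\le b\varepsilon/16 .$$
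By Lemma S2, $E\beta(u-\bar u_j,q_{u,G_j})\le-b\varepsilon/16$. Hence $\beta^\star\ge b\varepsilon/32$. ∎

## S5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We have $\|f-f_j\|_2\le2^{-j}$ and $\|h_j\|_2\le3\cdot2^{-j}$. At each point, $\tilde f=f_{j-1}$ if $j$ is the first index with $|h_j|>M_j$, and $\tilde f=f_J$ if there is no such index. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\|f-\tilde f\|_1\le2^{-J}+\sum_{j\le J}2^{1-j}\,\frac{3\cdot2^{-j}}{M_j}=2^{-J}+6\sum_{j\le J}\delta_j\le C\psi(n_B).\tag{S5.1}$$

The $j$th summand in (3.1) is determined by $f_1,\dots,f_j$, so it ranges over at most $\exp(C2^{jp})$ functions. Each has $L_2$ norm at most $3\cdot2^{-j}$ and supremum norm at most $M_j$.

We use Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33). For $N$ functions with second moments at most $V^2$ and supremum norms at most $M$, it bounds the expected largest absolute error of the sample means, based on $n$ observations, by
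$$C\big[V\{\log(1+N)/n\}^{1/2}+M\log(1+N)/n\big].$$
For the $j$th summands and any $n\ge n_B$, this is at most $C\delta_j$. The same holds after multiplying the functions by $q/g$.

The weights $w_i^\star=q(x_i)/g(x_i)$ are feasible in (3.2), and both $\langle w^\star,\tilde f\rangle_A$ and $\hat Q\tilde f$ have mean $\langle\tilde f,q\rangle$. Summing over $j$ gives $E\Delta(w^\star)\le C\psi(n_B)$. It also gives $E|\hat Q\tilde m-\langle\tilde m,q\rangle|\le C\psi(n_B)$.

Let $Z=\sigma n_A^{-1}\sum_i\hat w_ie_i$. Then $|\hat\theta_{cal}-\theta-Z|\le\Gamma$, where
$$\Gamma=\frac{\kappa^2}{n_A}\sum_i|m-\tilde m|(x_i)+\Delta(w^\star)+|\hat Q\tilde m-\langle\tilde m,q\rangle|+\kappa\|m-\tilde m\|_1 .$$
By (S5.1) and the preceding bounds, $E\Gamma\le C\psi(n_B)$. Given the covariates, $Z$ is centred normal with variance at most $\kappa^4\sigma^2/n_A$. This proves the first claim.

If $\mathcal F$ is bounded, then $|\tilde f|\le1$ for every $f$. Changing one $x_i$ or one $z_i$ then changes $\Gamma$ by at most $C/n_B$. The bounded differences inequality gives
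$$Ee^{|t|\Gamma}\le\exp(|t|E\Gamma+Ct^2/n_B).$$
Combining this with the conditional moment generating function of $Z$ proves (4.1) with the stated $r$ and $s$. ∎

*Proof of Corollary 1.* All upper bounds follow from Theorem 4 and the bound $\|\hat w\|_A^2\le\kappa^4$.

For the lower bounds, use Lemma S1 and a sufficiently small constant $c_1$. Theorem 2 with $\varepsilon=c_1n^{-1/p}$ gives (ii). Theorem 3 with $\varepsilon=c_1n_B^{-1/p}$ gives (iii). Theorem 1 with $\varepsilon=c_1(n_An_B)^{-1/(p+2)}$ gives
$$R^\star\ge c(n_An_B)^{-1/(p+2)}-(\kappa/n_B)^{1/2}.\tag{S5.2}$$

Assumption A4 implies that $\mathcal F$ contains a nonconstant function $f$. Let $\chi$ be $\operatorname{sgn}(f-\langle f,1\rangle)$ minus its mean, so that $\langle f,\chi\rangle>0$. Take $m=f$, and compare $q=1$ with $q=1+bn_B^{-1/2}\chi$. The KL divergence is at most $b^2\le1/4$, while the targets differ by $bn_B^{-1/2}\langle f,\chi\rangle$. The two-point bound gives $R^\star\ge cn_B^{-1/2}$. Combining this with (S5.2) proves (i). ∎

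## S6 Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* Let $u$ be uniform on $U$. Generate $A$ with $m=f_u$ and $g=1$, and generate $B$ with $q=q_u$. Fix one pair $(f_0,q_0)$ in the family. By (F1), Lemma 1 applies with
$$a_A=n_A\varepsilon^2/(2\sigma^2),\qquad a_B=\kappa n_B\eta^2 .$$
Take $\tau=1/(128L^2)$. The resulting $G$ satisfies the condition of (F2). Hence a conditionally independent copy $u'$ of $u$ given $G$ differs from $u$ with probability at least $1/2$.

Use the two experiments of Section S2, now with $(m,q)=(f_u,q_u)$ and $(m,q)=(f_{u'},q_u)$. Put $\varphi=\langle m-f_0,q-q_0\rangle$, so that $|\varphi|\le\varepsilon\eta$. Since $u$ and $u'$ are exchangeable,
$$E_1\varphi-E_0\varphi=\tfrac12E\langle f_u-f_{u'},q_u-q_{u'}\rangle\ge\varepsilon\eta/(4L).$$

We have $\varphi=\theta-\langle f_0,q\rangle-\langle m-f_0,q_0\rangle$. Let $\hat\varphi$ be
$$\hat\theta-\hat Qf_0-n_A^{-1}\sum_i\{y_i-f_0(x_i)\}q_0(x_i),$$
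truncated to $[-\varepsilon\eta,\varepsilon\eta]$. If $R$ is the worst-case error of $\hat\theta$, then in both experiments
$$E|\hat\varphi-\varphi|\le R+\kappa(3+\sigma)n_B^{-1/2}.$$
By (F3), $|E_1\hat\varphi-E_0\hat\varphi|\le\varepsilon\eta/(8L)$. The conclusion follows. ∎

*Proof of Corollary 2.* Repeat the proof of Lemma S1 with separation measured in $L_2$. It gives a set $U\subset\mathcal F$ with $\log|U|\ge c\zeta^{-p}$, whose distinct members satisfy
$$\zeta\le\|u-u'\|_2\le L_0\zeta,\qquad|\langle u-u',1\rangle|\le\zeta/8 .$$
Take $f_u=u$ and $q_u=1+b(u-\langle u,1\rangle)$. Then $\langle f_u-f_{u'},q_u-q_{u'}\rangle\ge b\zeta^2/2$. Apply Theorem 5 with $\varepsilon=L_0\zeta$, $\eta=bL_0\zeta$, $L=2L_0^2$ and $\zeta=c_1n^{-2/(p+4)}$. Since $p>4$, the term of order $n^{-1/2}$ is negligible. ∎

## S7 Proof of Theorem 6

*Entropy.* The bound $H_2(\varepsilon)\le C\varepsilon^{-p}$ for (3.3) is classical (Kolmogorov and Tikhomirov, 1959).

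For the lower bound, let $c_0=\inf_j\|\phi_j\|_1$ and $X=k^{-1/2}\sum_{j\le k}\xi_j\phi_j$, with independent standard normal $\xi_j$. Then
$$E\|X\|_1=(2/\pi)^{1/2}\int\Big(k^{-1}\sum_{j\le k}\phi_j^2\Big)^{1/2}d\mu\ge3c_0/4 .$$
The norm $\|X\|_1$ is $k^{-1/2}$-Lipschitz in $\xi$. Gaussian concentration gives $P(\|X\|_1\le c_0/2)\le\exp(-kc_0^2/32)$.

The difference of two independent copies of $X$ has the law of $2^{1/2}X$. Hence every $L_1$ ball of radius $c_0/4$ contains $X$ with probability at most $\exp(-kc_0^2/64)$. On the event $\|X\|_2\le2$, which has probability at least $3/4$, we have $k^{-1/p}X/2\in\mathcal E$. Therefore
$$H_1(c_0k^{-1/p}/8)\ge kc_0^2/64-\log(4/3),$$
and Assumption A4 holds.

*The weights.* Put $\lambda=k^{-2/p}$. Since $p>2$,
$$\int|\Phi|^2d\mu=\sum_{j\le k}j^{-2/p}\le Ck\lambda .$$
Define $Sw=\langle w,\Phi\rangle_A$, and take adjoints with respect to $\langle\cdot,\cdot\rangle_A$. The solution of (3.4) is $w=V\hat t$, where $\hat t=\hat Q\Phi$ and $V=S^*(SS^*+\lambda)^{-1}$. The singular value decomposition shows that $\|V\|\le(4\lambda)^{-1/2}$ and $\|SV\|\le1$.

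Let $t=E\hat t$, and write $w=w^{(1)}+w^{(2)}$ with $w^{(1)}=Vt$ and $w^{(2)}=V(\hat t-t)$. The vector $w^{(1)}$ minimizes (3.4) with $t$ in place of $\hat t$. Comparing it with $w^\star$ and using $k\le n_A$,
$$E\{|Sw^{(1)}-t|^2+\lambda\|w^{(1)}\|_A^2\}\le Ck\lambda/n_A+C\lambda\le C\lambda .\tag{S7.1}$$
Also,
$$E\|w^{(2)}\|_A^2\le E|\hat t-t|^2/(4\lambda)\le Ck/n_B .$$
This proves the bound on the design effect.

*The error.* Write $m=\alpha^{\mathrm T}\Phi+h$ with $|\alpha|\le1$ and $\|h\|_2^2\le\lambda$. Then
$$\hat\theta_k-\theta=\big\{\alpha^{\mathrm T}(Sw^{(1)}-t)+\langle w^{(1)},h\rangle_A-\langle h,q\rangle\big\}+\langle w^{(2)},m\rangle_A+\frac{\sigma}{n_A}\sum_iw_ie_i .$$
By (S7.1), the term in braces has expected absolute value at most $C\lambda^{1/2}$.

The second term equals $\gamma^{\mathrm T}(\hat t-t)$, where $\gamma=(SV)^*\alpha+V^*h$ depends only on the $x_i$. We have
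$$E|\gamma|^2\le2+E\|h\|_A^2/(2\lambda)\le C .$$
Since $\|\gamma^{\mathrm T}\Phi\|_2\le|\gamma|$, the second term has mean zero and variance at most $C/n_B$.

The third term has mean zero and variance at most $C(1+k/n_B)/n_A\le C/n_B$. This proves the bounds on bias and mean absolute error.

*Sample size.* If $n_B^{p/2}=O(n_A)$, then $k=n_A$ gives $R^\star=O(n_B^{-1/2})$. Conversely, if $R^\star=O(n_B^{-1/2})$, then Corollary 1(i) gives $(n_An_B)^{-1/(p+2)}=O(n_B^{-1/2})$. This is the same as $n_B^{p/2}=O(n_A)$. ∎

## S8 Proof of Remark 1

Let $\Pi$ be the orthogonal projection onto the $k$-dimensional subspace, and let $K(x,z)$ be its kernel. Put
$$\hat\theta=\frac1{n_An_B}\sum_{i,l}\frac{y_iK(x_i,z_l)}{g(x_i)} .$$
Its mean is $\langle\Pi m,q\rangle$, so its absolute bias is at most $Ck^{-1/p}$.

The two first-order Hoeffding projections of the summand are $y\,\Pi q(x)/g(x)$ and $\Pi m(z)$. Both have bounded second moments. The summand itself has second moment at most $\kappa^2(1+\sigma^2)k$. Hence
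$$\operatorname{var}(\hat\theta)\le C\{n_B^{-1}+k/(n_An_B)\}.$$
Choosing $k\asymp(n_An_B)^{p/(p+2)}$ gives mean absolute error at most $C\{(n_An_B)^{-1/(p+2)}+n_B^{-1/2}\}$. ∎
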